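\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sEt}{\tilde{\mathcal{E}}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\bgh}{\widehat{\bm{\gamma}}}
\newcommand{\gtil}{\tilde{\gamma}}
\newcommand{\eps}{\epsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\CIIM}{\textbf{\textup{(CIIM)}}}
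\newcommand{\CIBM}{\textbf{\textup{(CIBM)}}}
\newcommand{\AC}{\textbf{\textup{(AC)}}}
\newcommand{\SR}{\textbf{\textup{(SR)}}}
\newcommand{\LP}{\textbf{\textup{(LP)}}}
\newcommand{\BD}{\textbf{\textup{(BD)}}}

\title{Learning from Label Proportions:\\ Optimal Rates with Corrupted Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), a classifier is trained on bags of unlabeled instances, knowing only the fraction of positives in each bag. Scott and Zhang proved a generalization error bound for LLP, assuming that all bags and proportions are genuine and that the proportions are well separated. We remove both assumptions. An adversary may replace any $m$ of the $N$ bags, together with their proportions, and our bound depends on the clean proportions only through one measure of their spread. A lower bound shows that this dependence is optimal, up to constant factors in the error and in $m$. For well separated proportions and bags of $n$ independent instances, the rate is $1/\sqrt{Nn}+m/(N\sqrt n)$, with no logarithmic factors. Corruption therefore costs a factor $\sqrt n$ less than it does for any unbiased linear risk estimator. The main tool is a score that is bounded at the scale of a bag's fluctuations and yet has mean exactly zero.
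\end{abstract}

\section{Introduction}

Learning from label proportions (LLP) is a form of weakly supervised classification. The learner sees bags of instances and the proportion of each class in each bag, and must classify individual instances. The proportions often come from aggregate reports, such as vote counts or advertising conversions. Some reports may be wrong, and some bags may come from the wrong population.

Scott and Zhang \cite{sz} analyzed LLP by merging bags into groups of $K$, pairing the groups, and treating each pair as a mutual contamination model. Their main theorem bounds the uniform deviation of an empirical risk from the balanced error rate. For $N$ bags of size $n$ whose proportions satisfy a separation condition, the bound is of order $\sqrt{K/(N\nu)}$. Here $\nu=n$ if the instances in a bag are conditionally independent, $\nu=1$ if they may be dependent, and $K$ must be at least of order $\log N$. The theorem requires every bag to follow the model. If $m$ bags do not, the empirical risk can be wrong by order $m/N$, however large the bags are.

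We prove a bound for the same bag models, losses and function classes that holds for all proportions and allows $m$ bags and their proportions to be replaced adversarially (Theorem~\ref{thm:main}). Under the separation condition of \cite{sz}, and for $m$ up to a constant fraction of $N$, it is of order
\[
\frac1{\sqrt{N\nu}}+\frac{m}{N\sqrt\nu}.
\]
So the first $\sqrt N$ corrupted bags cost nothing. With independent instances, a constant fraction of corrupted bags still permits universal consistency if the bag size grows, however slowly. For general proportions the rate is governed by a trimmed mixture of their $\ell_1$ and $\ell_2$ deviations from a constant, and the same quantity gives a lower bound for every learning rule (Theorem~\ref{thm:lower}).

{\bf Related Work.}
Lu et al.\ \cite{lu} and Zhang et al.\ \cite{zws} give generalization error bounds for bags with known true proportions, the latter for multiple classes. Regressing bag averages on the observed proportions goes back to Goodman \cite{goodman}. Oliveira and Saporito \cite{os} analyze this least squares estimator for a fixed class-conditional probability under independent instances, and prove matching lower bounds under conditions on the design. Without corruption our bound is a uniform version of their rate, and we do not regard that special case as the main contribution. Another line of work takes all instances to be iid \cite{easy,li,nearly,general}. Its best agnostic rate for general losses is $\sqrt{\log|\sF|/N}$, due to Applebaum et al.\ \cite{general}. For fixed class prior and bounded losses, Corollary~\ref{cor:rates}(c) extends this rate to corrupted bags. The guarantees in all these papers assume uncorrupted data.

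The gain of $\sqrt n$ against an adversary who corrupts a fraction $\eps$ of batches was discovered by Qiao and Valiant \cite{qv}, who obtained the optimal error $\eps/\sqrt n$ for discrete distributions. Jain and Orlitsky \cite{jo} obtained $\eps\sqrt{\log(1/\eps)/n}$ for VC classes, including classification from fully labeled batches. In those problems the clean batches have the same, or nearly the same, distribution, and the relevant statistics are binomial counts. In LLP each bag has its own distribution, the proportion that describes it may be false, and the law of a bag's average loss is not determined by its mean. General purpose robust estimators applied to such averages incur a bias from skewness \cite{ms,minsker}, which need not vanish as $N\to\infty$ with $n$ fixed.

Several ingredients are borrowed. Bahmani \cite{bahmani} used the empirical characteristic function for robust mean estimation. We replace the complex exponential by the product $\prod_j(1+\mathbf{i}\lambda x_j)$ from McLeish's proof of the martingale central limit theorem \cite{mcleish}. Testing a line against many reweightings of its residuals is in the spirit of regression depth \cite{rh,gao}. The lower bound hides information by a total variation argument as in \cite{qv}, and expands a likelihood ratio in elementary symmetric polynomials as in \cite{roos,hnw}. That fixed class counts contribute information only at fourth order was also observed in \cite{os}.

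{\bf Notation.} We largely follow \cite{sz}, except that $N$ counts bags rather than pairs of bags. The feature space is $\sX$, the labels are $\pm1$, and $P_+,P_-$ are the class-conditional distributions. A loss is a pair of functions $\ell_\pm:\R\to\R$, and $|\ell|>0$ is a common Lipschitz constant. The balanced error rate (BER) of $f:\sX\to\R$ is
\[
\sE(f)=\tfrac12\bbE_{P_+}[\ell_+(f(X))]+\tfrac12\bbE_{P_-}[\ell_-(f(X))].
\]
We write $[N]=\{1,\dots,N\}$, $\clip(t)=\max(-1,\min(1,t))$ and $\mathbf{i}=\sqrt{-1}$. The restriction of a vector $x$ to an index set $U$ is $x_U$. The letter $C$ denotes a positive universal constant that may change between occurrences, and $1/0=\infty$. As usual, function classes are assumed separable enough that suprema over them reduce to countable ones.

\section{Corrupted Bags and Bounded Scores}
\label{sec:scores}

This section defines the data model and treats the estimation of class-conditional means. The next section applies the result to the BER.

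There are $N$ bags of size $n$. Bag $i$ has a true label proportion $\gamma_i\in[0,1]$, and $\bg=(\gamma_i)$ may be random with any joint law. Its labeled instances are $(X_{ij},Y_{ij})_{j\in[n]}$. The bag itself is the multiset $b_i=\{X_{i1},\dots,X_{in}\}$, and its empirical label proportion is $\gh_i=\frac1n\sum_j\ind{Y_{ij}=1}$. Given $\bg$, the $N$ labeled bags are mutually independent and follow one of the two models of \cite{sz}.
\begin{description}
\item[(CIIM)] \emph{Conditionally independent instance model.} The labels in bag $i$ are iid with $\bbP(Y_{ij}=1)=\gamma_i$. Given the labels, the instances are independent and $X_{ij}\sim P_{Y_{ij}}$. We set $\nu=n$.
\item[(CIBM)] \emph{Conditionally independent bag model.} The mean of $\gh_i$ is $\gamma_i$, and given all labels of the bag, $X_{ij}\sim P_{Y_{ij}}$. Dependence within a bag is otherwise arbitrary. We set $\nu=1$.
\end{description}
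Let $\bY$ and $\bgh$ collect the labels and the empirical proportions. The learner sees a corrupted version of the data.
\begin{description}
\item[(AC)] \emph{Adversarial corruption.} The learner receives $(\tilde b_i,\gtil_i)_{i\in[N]}$, where $\tilde b_i$ consists of $n$ points of $\sX$ and $\gtil_i\in[0,1]$. For all but at most $m$ indices, $(\tilde b_i,\gtil_i)=(b_i,\gh_i)$.
\end{description}
The exceptional indices and their replacements may depend on all the clean data. We let $m$ be any positive real number, so $m=1/4$ describes uncorrupted data. We take $m$ to be known, and remove this assumption in Appendix~\ref{app:adapt}. Complexity is measured by the following condition from \cite{sz}.
\begin{description}
\item[(SR)] A class $\sF$ satisfies \SR{} with constants $(A,B)$, $A>0$, if $|f|\le A$ for all $f\in\sF$ and
\[
\bbE\sup_{f\in\sF}\sum_k\eps_ka_kf(x_k)\le B\|a\|_2
\]
for all finite sequences $(x_k)$ in $\sX$ and $(a_k)$ in $\R$. The $\eps_k$ are independent uniform signs.
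\end{description}
Balls in the reproducing kernel Hilbert space (RKHS) of a bounded kernel and norm-constrained two-layer networks satisfy \SR{} \cite{sz}. A $\{\pm1\}$-valued class of VC dimension $d\ge1$ satisfies it with $(1,C\sqrt d)$, by Dudley's entropy integral and the uniform covering bound for VC classes \cite{vw}. On such a class the 0-1 loss equals the Lipschitz loss $\ell_\pm(t)=(1\mp t)/2$.

\subsection{A Bounded Unbiased Score}

Fix $g:\sX\to[-1,1]$ and let $\theta^*=\theta^*(g)=(\bbE_{P_+}g,\bbE_{P_-}g)$. Under \CIIM, the average of $g$ over a clean bag fluctuates by about $1/\sqrt n$, while a corrupted bag can be off by a constant. We want a score that is bounded at the smaller scale and has no bias.

Let $\Lambda\ge2$ and $\lambda=1/(\Lambda\sqrt n)$. For a bag $b$, define
\begin{align*}
\varphi(t)&=\arctan(\lambda t), & H_b(z)&=\sin(z)\prod_{x\in b}\sqrt{1+\lambda^2g(x)^2} &&\text{under \CIIM},\\
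\varphi(t)&=t/(\Lambda n), & H_b(z)&=\clip(z) &&\text{under \CIBM}.
\end{align*}
The product lies in $[1,e^{1/2}]$, so in both cases
\begin{equation}
\label{eq:H}
|H_b|\le2,\qquad H_b\text{ is 2-Lipschitz},\qquad H_b'\ge\tfrac12\text{ on }(-1,1),\qquad n\varphi'\ge\frac{\sqrt\nu}{2\Lambda}\text{ on }[-1,1].
\end{equation}
A candidate $\theta=(\theta_+,\theta_-)\in[-1,1]^2$ defines the affine function $L_\theta(p)=np\,\varphi(\theta_+)+n(1-p)\varphi(\theta_-)$. The \emph{residual} and \emph{score} of a bag $b$ with proportion $p$ are
\[
z(b,p;\theta)=\sum_{x\in b}\varphi(g(x))-L_\theta(p),\qquad \psi(b,p;\theta)=H_b\big(z(b,p;\theta)\big).
\]

\begin{prop}
\label{prop:unbiased}
Under either model, $\bbE[\psi(b_i,\gh_i;\theta^*)\mid\bg,\bY]=0$ for all $P_\pm$, $g$, $n$ and $i$.
\end{prop}

Under \CIIM, the reason is that the mean of $\prod_j(1+\mathbf{i}\lambda g(X_{ij}))$ depends on $P_\pm$ only through $\theta^*$. The mean of $\exp(\mathbf{i}\lambda\sum_jg(X_{ij}))$, by contrast, involves all moments of $g$.

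\subsection{Estimating Class-Conditional Means}

Let $D\ge1$ be a complexity parameter. The information in the proportions is measured as follows.

\begin{defn}
\label{def:spread}
For $x\in\R^N$, let
\[
\|x\|_{m,D}=\min\left\{\frac{\|x_U\|_2}{\sqrt D}+\frac{\|x_V\|_1}{m}\ :\ U,V\subseteq[N]\text{ disjoint},\ |U\cup V|\ge N-3m\right\}.
\]
The \emph{spread} of the clean proportions is $S_{m,D}=\min_{c\in[0,1]}\|\bgh-c{\bf 1}\|_{m,D}$.
\end{defn}

The functional $\|\cdot\|_{m,D}$ is a trimmed relative of the $K$-functional between $\ell_1$ and $\ell_2$ from interpolation theory. It is not a norm, but it is absolutely homogeneous and nondecreasing in each $|x_i|$. In particular, minimizing over all $c\in\R$ gives the same spread.

The estimator is defined by two families of tests. With $C_0\ge2$ a sufficiently large universal constant, set
\begin{equation}
\label{eq:tuning}
\Lambda=C_0\sqrt{1+D/m},\qquad r=12m(1+m/D).
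\end{equation}
A \emph{ramp} is a function $w(p)=\clip(\beta_0+\beta_1p)$ with $\beta_0,\beta_1\in\R$. For an interval $J\subseteq\R$, possibly empty, let $\tilde I(J)=\{i:\gtil_i\notin J\}$. Define $\Theta(g)$ as the set of $\theta\in[-1,1]^2$ that pass both tests below.
\begin{description}
\item[(T1)] For every interval $J$,
\[
\#\{i\in\tilde I(J):|z(\tilde b_i,\gtil_i;\theta)|>\tfrac14\}\le(|\tilde I(J)|+12m)/10.
\]
\item[(T2)] For every ramp $w$ with $\sum_iw(\gtil_i)^2\le r$,
\[
\Big|\sum_{i=1}^Nw(\gtil_i)\,\psi(\tilde b_i,\gtil_i;\theta)\Big|\le5m.
\]
\end{description}
The first test is coarse. It forces $L_\theta$ to be close to $L_{\theta^*}$ on all but $3m$ bags, which deals with the periodicity of the sine. The second test then gives the sharp rate.

\begin{thm}
\label{thm:means}
Assume \CIIM{} or \CIBM. Let $\sG$ satisfy \SR{} with $(1,B)$, let $\delta\in(0,1]$, and let $D\ge B^2+\log(e/\delta)$. Given $\bg,\bY$, with probability at least $1-\delta/2$ the clean data have the following property. For every corruption satisfying \AC{} and every $g\in\sG$,
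\[
\theta^*(g)\in\Theta(g)\qquad\text{and}\qquad\sup_{\theta\in\Theta(g)}\|\theta-\theta^*(g)\|_\infty\le\frac{C}{\sqrt\nu\,S_{m,D}}.
\]
\end{thm}

The learner does not know the clean proportions, and hence does not know $S_{m,D}$. The tests attain this rate without that knowledge.

\section{Learning from Corrupted Label Proportions}

We now estimate the BER uniformly over a class of decision functions, and then show that the resulting rate cannot be improved.

\subsection{A Generalization Error Bound for All Label Proportions}

Let $\sF$ satisfy \SR{} with $(A,B)$. For $f\in\sF$ and $\sigma\in\{\pm\}$, put $g_{f,\sigma}=(\ell_\sigma\circ f-\ell_\sigma(0))/(A|\ell|)$. Let $\widehat\theta(g)$ be any point of $\Theta(g)$, or $0$ if that set is empty. The empirical risk is
\[
\sEt(f)=\frac12\sum_{\sigma\in\{\pm\}}\Big(\ell_\sigma(0)+A|\ell|\,\widehat\theta_\sigma(g_{f,\sigma})\Big).
\]
No bags are paired or merged. The following is the main theorem.

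\begin{thm}
\label{thm:main}
Assume \CIIM{} or \CIBM, and \AC. Let $\ell$ be Lipschitz, let $\sF$ satisfy \SR{} with $(A,B)$, let $\delta\in(0,1]$, and set $D=B^2/A^2+\log(e/\delta)$. With probability at least $1-\delta$, conditionally on $\bg,\bY$ and hence also unconditionally,
\begin{equation}
\label{eq:main}
\sup_{f\in\sF}|\sEt(f)-\sE(f)|\le\frac{CA|\ell|}{\sqrt\nu\,S_{m,D}}.
\end{equation}
On this event, the BER of a minimizer of $\sEt$ over $\sF$ exceeds $\inf_{\sF}\sE$ by at most twice this bound.
\end{thm}

To compare with \cite{sz}, take $m=1/4$. Then $S_{m,D}^2=\sum_i(\gh_i-\bar\gamma)^2/D$, where $\bar\gamma$ is the average of the $\gh_i$. Let $G_k$ be the gap between the empirical proportions in the $k$th pair of merged bags. On the event where it holds, the \SR{} bound in the main theorem of \cite{sz} is at least $C^{-1}A|\ell|\sqrt{D/(\nu\sum_kG_k^2)}$. By Jensen's inequality, $\sum_i(\gh_i-\bar\gamma)^2\ge\frac K2\sum_kG_k^2$ for every merging scheme. Thus \eqref{eq:main} is at most $C/\sqrt K$ times the bound stated there. It also has no additional failure probability, and it does not need the following separation condition, which \cite{sz} assumes.
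\begin{description}
\item[(LP)] For some $\Delta\in(0,1]$ and $\tau\in(0,1)$, and all $T\subseteq[N-1]$, we have $\bbP(|\gamma_j-\gamma_{j+1}|<\Delta\text{ for all }j\in T)\le\tau^{|T|}$.
\end{description}

The next result makes the bound explicit when corruption is present. Let $s_1=\min_c\frac1N\sum_i|\gh_i-c|$, and under \LP{} let $\Delta_0=\Delta(1-\tau)$.

\begin{cor}
\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, the bound
\[
\sup_{f\in\sF}|\sEt(f)-\sE(f)|\le\frac{CA|\ell|}{\kappa}\left(\sqrt{\frac DN}+\frac mN\right)
\]
holds in each of the following cases.
\begin{enumerate}
\item[(a)] With $\kappa=s_1\sqrt\nu$, whenever \eqref{eq:main} holds and $m\le s_1N/6$.
\item[(b)] With $\kappa=\Delta_0\sqrt\nu$ and probability at least $1-\delta-2e^{-N\Delta_0^2/24}$, if \LP{} holds and $m\le\Delta_0N/72$.
\item[(c)] With $\kappa=\alpha$ and probability at least $1-\delta-Ce^{-\alpha^2N/C}$, if \CIIM{} holds, all $\gamma_i$ lie in $[\alpha,1-\alpha]$, and $m\le\alpha N/24$.
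\end{enumerate}
\end{cor}

Part (b) is the rate announced in the introduction. Appendix~\ref{app:linear} shows that unbiased linear estimators, such as the one in \cite{sz} and least squares, can be forced to err by $m/(4N)$. Under \CIIM{} the corruption term in (b) is smaller by a factor of order $\sqrt n$. Part (c) covers bags with identical true proportions, where \LP{} fails, and its rate does not deteriorate with the bag size. Appendix~\ref{app:consist} derives universal consistency from (b).

\subsection{Optimality of the Bound}

Under \CIBM{} we prove a lower bound for every vector of empirical proportions. Under \CIIM{} we need the proportions to show roughly binomial dispersion.
\begin{description}
\item[(BD)] For every $c\in[0,1]$, at least $N/4$ bags satisfy $|\gh_i-c|\ge c(1-c)/(4\sqrt n)$.
\end{description}
This places no restriction on the true proportions, because the randomness of the labels supplies the dispersion.

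\begin{prop}
\label{prop:bd}
Under \CIIM, for every $\bg$, condition \BD{} holds with probability at least $1-Ce^{-N/C}$.
\end{prop}

\begin{thm}
\label{thm:lower}
Let $\sF$ be a $\{\pm1\}$-valued class that shatters $2d$ points, $d\ge1$, and let $\ell$ be the 0-1 loss. Fix $m>0$ and $\bgh\in\{0,\frac1n,\dots,1\}^N$. Consider either \CIBM, or \CIIM{} with \BD{} and $m\le N/24$. For every learning rule $\widehat f$, there exist $P_\pm$, a law of the instances given the labels that obeys the model, and an adversary altering at most $4m$ bags, such that given $\bgh$, with probability at least $1/5$,
\[
\sE(\widehat f)-\inf_{f\in\sF}\sE(f)\ge\frac1C\min\left\{1,\frac1{\sqrt\nu\,S_{m,d}}\right\}.
\]
The rule may be randomized and may output a classifier outside $\sF$. The adversary leaves all proportions unchanged.
\end{thm}

For a class of VC dimension $2d$ or $2d+1$ and $\delta=1/10$, we have $D\le Cd$ and so $S_{m,D}\ge S_{m,d}/C$. Given $\bgh$, the minimax excess BER with $m$ corrupted bags therefore lies between constant multiples of
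\[
\min\{1,(\sqrt\nu\,S_{m/4,d})^{-1}\}\qquad\text{and}\qquad\min\{1,(\sqrt\nu\,S_{m,d})^{-1}\}.
\]
The proof explains the three groups of bags in Definition~\ref{def:spread}. The adversary replaces the trimmed bags outright. It erases the signal in $V$ by altering a few bags at random. The bags in $U$ are left alone because together they carry too little information.

The factor $4$ does not affect the rates in Corollary~\ref{cor:rates}. Let $s_2$ be the standard deviation of $\gh_1,\dots,\gh_N$. Taking $U=[N]$ or $V=[N]$ gives $S_{m/4,d}\le s_2\min\{\sqrt{N/d},4N/m\}$. Hence, up to truncation at $1$, part (a) is sharp whenever $s_2\le Cs_1$. Since $s_2\le1/2$, part (b) is sharp for fixed $\Delta_0$. If all $\gamma_i$ are equal then $\bbE s_2^2\le1/(4n)$ under \CIIM, so part (c) is sharp in that case for fixed $\alpha$.

\section{Conclusion}

We have extended the generalization error bound of \cite{sz} to arbitrary proportions and adversarially corrupted bags, and shown that the new bound is optimal up to constants in the error and in the number of corruptions. As in that theorem, there are two classes and the bags have a common size. The results are statistical: evaluating $\sEt(f)$ means solving two feasibility problems in the plane, and we do not give an efficient method for minimizing it over $\sF$. Finding one is the main question left open.

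\appendix

\section{Failure Case for Linear Risk Estimators}
\label{app:linear}

Let $f:\sX\to\{\pm1\}$ take both values and let $\ell$ be the 0-1 loss, so that $\sE(f)=\frac12-\frac14(\bbE_{P_+}f-\bbE_{P_-}f)$. Consider an estimator $w_0+\sum_iw_i\bar f_i$, where $\bar f_i$ is the average of $f$ over bag $i$ and the weights depend only on the proportions. Suppose that on clean data it is unbiased given the labels, for all $P_\pm$. Matching the coefficient of $\bbE_{P_+}f$ gives $\sum_iw_i\gh_i=-1/4$.

For an integer $m\le N$, the $m$ largest of $|w_1|,\dots,|w_N|$ therefore sum to at least $m/(4N)$. The adversary can fill these bags with points where $f=\sign(w_i)$, or with points where $f=-\sign(w_i)$. The two resulting estimates differ by at least $m/(2N)$. One of them has error at least $m/(4N)$, for every $n$.

\section{Proofs}

Unless stated otherwise, probabilities and expectations are conditional on $\bg$ and $\bY$.

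\subsection{Proof of Proposition \ref{prop:unbiased}}

Under \CIBM, the residual at $\theta^*$ equals $\frac1{\Lambda n}\sum_j(g(X_{ij})-\bbE g(X_{ij}))$. It has mean zero and absolute value at most $2/\Lambda\le1$, so clipping leaves it unchanged.

Under \CIIM, the identity $1+\mathbf{i}t=\sqrt{1+t^2}\,e^{\mathbf{i}\arctan t}$ gives
\[
\psi(b_i,\gh_i;\theta^*)=\operatorname{Im}\Big[e^{-\mathbf{i}L_{\theta^*}(\gh_i)}\prod_{j=1}^n\big(1+\mathbf{i}\lambda g(X_{ij})\big)\Big].
\]
By independence, the product has mean $(1+\mathbf{i}\lambda\theta^*_+)^{n\gh_i}(1+\mathbf{i}\lambda\theta^*_-)^{n(1-\gh_i)}$. This is a positive multiple of $e^{\mathbf{i}L_{\theta^*}(\gh_i)}$, so the expression in brackets has real mean. \qed

\subsection{Proof of Theorem \ref{thm:means}}

We first show that the clean data have two regularity properties, and then argue deterministically. Write
\[
z_i(g)=z(b_i,\gh_i;\theta^*(g)),\qquad\psi_i(g)=\psi(b_i,\gh_i;\theta^*(g)),\qquad I(J)=\{i:\gh_i\notin J\}.
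\]
Since $|\arctan t-t|\le|t|^3/3$ and $2n\lambda^3/3\le1/\Lambda$, we have
\begin{equation}
\label{eq:bias}
\bbE z_i(g)=\gh_i\beta_+(g)+(1-\gh_i)\beta_-(g),\qquad|\beta_\pm(g)|\le1/\Lambda,
\end{equation}
where $\beta_\pm(g)=n\big(\bbE_{P_\pm}\varphi(g)-\varphi(\bbE_{P_\pm}g)\big)$. Under \CIBM, $\beta_\pm=0$.

Besides symmetrization, we use two published inequalities. The first is the bounded difference inequality \cite{mcd}. If changing the $k$th of several independent variables changes a function by at most $c_k$, then the function exceeds its mean by more than $(t\sum_kc_k^2/2)^{1/2}$ with probability at most $e^{-t}$. The second is contraction \cite{maurer}. If $h_k:\sG\to\R$ and $v_k:\sG\to\R^q$ satisfy $|h_k(g)-h_k(g')|\le\|v_k(g)-v_k(g')\|_2$ for all $k,g,g'$, then
\begin{equation}
\label{eq:contraction}
\bbE\sup_g\sum_k\eps_kh_k(g)\le\sqrt2\,\bbE\sup_g\sum_k\sum_{l=1}^q\eps_{kl}\,v_k(g)_l,
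\end{equation}
where all signs are independent and uniform. For $q=1$ the factor $\sqrt2$ can be dropped \cite{mz}.

\begin{lemma}
\label{lem:fixed}
Fix $a\in\R^N$ and $t\ge0$. Each of
\[
\xi_1=\sup_{g\in\sG}\sum_ia_i\big(z_i(g)-\bbE z_i(g)\big),\qquad\xi_2=\sup_{g\in\sG}\sum_ia_i\psi_i(g)
\]
is at most $C\|a\|_2(1+B+\sqrt t)/\Lambda$ with probability at least $1-e^{-t}$. The constant does not depend on $C_0$.
\end{lemma}

\begin{proof}
Under \CIBM, $\xi_1=\xi_2$. Symmetrization over bags and \SR{} give
\[
\bbE\xi_1\le\frac2{\Lambda n}\sum_{j=1}^n\bbE\sup_g\sum_i\eps_ia_ig(X_{ij})\le\frac{2B\|a\|_2}\Lambda.
\]
Replacing bag $i$ changes $\xi_1$ by at most $2|a_i|/\Lambda$, and the bounded difference inequality completes this case.

Now assume \CIIM. For any $\lambda$-Lipschitz $\phi:[-1,1]\to\R$, symmetrization over instances, scalar contraction and \SR{} give
\begin{equation}
\label{eq:additive}
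\bbE\sup_g\sum_{i,j}a_i\big(\phi(g(X_{ij}))-\bbE\phi(g(X_{ij}))\big)\le2\lambda B\sqrt n\,\|a\|_2=\frac{2B\|a\|_2}\Lambda.
\end{equation}
Taking $\phi=\varphi$ bounds $\bbE\xi_1$.

For $\xi_2$, let $\rho_i(g)=\frac12\sum_j\log(1+\lambda^2g(X_{ij})^2)$, so that $\psi_i=e^{\rho_i}\sin z_i$ and $0\le\rho_i\le1/(2\Lambda^2)$. The map $(z,\rho)\mapsto e^\rho\sin z$ is 2-Lipschitz on $\R\times[0,\frac12]$. By Proposition~\ref{prop:unbiased}, symmetrization over bags, and \eqref{eq:contraction} with $q=2$,
\[
\bbE\xi_2\le4\sqrt2\,\Big(\bbE\sup_g\sum_i\eps_ia_iz_i(g)+\bbE\sup_g\sum_i\eps_ia_i\rho_i(g)\Big).
\]
Split $z_i(g)$ into its centered part and its mean. Conditionally on the signs, \eqref{eq:additive} bounds the contribution of the centered part by $2B\|a\|_2/\Lambda$. By \eqref{eq:bias}, the mean contributes at most
\[
\frac1\Lambda\Big(\bbE\Big|\sum_i\eps_ia_i\gh_i\Big|+\bbE\Big|\sum_i\eps_ia_i(1-\gh_i)\Big|\Big)\le\frac{2\|a\|_2}\Lambda.
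\]
The same bounds apply to $\rho_i$. Indeed, $t\mapsto\frac12\log(1+\lambda^2t^2)$ is $\lambda$-Lipschitz, and $\bbE\rho_i(g)$ has the form \eqref{eq:bias} with coefficients in $[0,1/(2\Lambda^2)]$. Hence $\bbE\xi_2\le C(1+B)\|a\|_2/\Lambda$.

Replacing $X_{ij}$ changes $z_i$ by at most $2\lambda$ and $\rho_i$ by at most $\lambda$. It therefore changes $\xi_1$ and $\xi_2$ by at most $6\lambda|a_i|$. The squares of these numbers sum to $36\|a\|_2^2/\Lambda^2$, and the bounded difference inequality applies.
\end{proof}

\begin{lemma}
\label{lem:event}
If $C_0$ is large enough, then with probability at least $1-\delta/2$ the following hold for all $g\in\sG$.
\begin{enumerate}
\item[(E1)] For every interval $J$, $\#\{i\in I(J):|z_i(g)|>\frac14\}\le(|I(J)|+m)/10$.
\item[(E2)] For every ramp $w$ with $\sum_iw(\gh_i)^2\le2r$, $|\sum_iw(\gh_i)\psi_i(g)|\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
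Order the bags so that $\gh_1\le\dots\le\gh_N$. Let $t_0=\log(1/\delta)+3$, so that $1+B+\sqrt{t_0}\le C\sqrt D$. In this proof $C$ does not depend on $C_0$.

\emph{Property (E1).} A set $I(J)$ is the union of an initial and a final segment of $[N]$, so at most $k+1$ such sets have size $k$. For each $k\ge1$, each such set, and each of the $2^k$ sign vectors $a$ supported on it, apply Lemma~\ref{lem:fixed} to $\xi_1$ with $t=t_0+2k$. The total failure probability is at most $e^{-t_0}\sum_{k\ge1}(k+1)(2/e^2)^k\le e^{-t_0}$. Outside this failure event, \eqref{eq:bias} and \eqref{eq:tuning} give, for all $g$ and all $J$ with $|I(J)|=k$,
\[
\sum_{i\in I(J)}|z_i(g)|\le\frac{C(k+\sqrt{kD})}\Lambda\le\frac{C(k+\sqrt{km})}{C_0}\le\frac{k+m}{40}
\]
when $C_0$ is large. This implies (E1).

\emph{Property (E2).} Let $I_{\rm mid}=\{i:\lfloor2r\rfloor<i\le N-\lfloor2r\rfloor\}$ and $I_{\rm out}=[N]\setminus I_{\rm mid}$, so that $|I_{\rm out}|\le4r$. Either set may be empty. Let $w$ be as in (E2) and write $w_i=w(\gh_i)$.

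If $|w_i|=1$ for some $i\in I_{\rm mid}$, then by monotonicity $|w_j|=1$ for all $j\le i$ or for all $j\ge i$. This would give $\sum_jw_j^2>2r$. So no clipping occurs on $I_{\rm mid}$, and there $w$ lies in the span of the restrictions of ${\bf 1}$ and $\bgh$. Apply Lemma~\ref{lem:fixed} to $\xi_2$ with $t=t_0$, taking for $a$ the vectors of an orthonormal basis of this span and their negatives. With failure probability at most $4e^{-t_0}$, for all $g$ and $w$,
\[
\Big|\sum_{i\in I_{\rm mid}}w_i\psi_i(g)\Big|\le C\sqrt{rD}/\Lambda.
\]

On $I_{\rm out}$, listed in increasing order, $w_i$ is monotone with values in $[-1,1]$. Summation by parts bounds $|\sum_{I_{\rm out}}w_i\psi_i(g)|$ by three times the largest absolute partial sum of the $\psi_i(g)$ along this list. Partition the list dyadically, so that level $l\ge0$ has at most $2^l$ blocks, each of length at most $8r2^{-l}$. Apply Lemma~\ref{lem:fixed} with $t=t_0+2l$ to the indicator of each block at level $l$ and to its negative. The total failure probability is at most $2e^{-t_0}\sum_{l\ge0}(2/e^2)^l\le3e^{-t_0}$. Every initial segment of the list is a disjoint union of blocks, at most one from each level. So every partial sum has absolute value at most
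\[
\sum_{l\ge0}C\sqrt{r2^{-l}}\,(\sqrt D+\sqrt l)/\Lambda\le C\sqrt{rD}/\Lambda.
\]
By \eqref{eq:tuning}, $\sqrt{rD}/\Lambda=\sqrt{12}\,m/C_0$, so (E2) holds for large $C_0$. The failure probabilities sum to at most $8e^{-t_0}\le\delta/2$.
\end{proof}

Now assume (E1) and (E2). Fix $g$ and a corruption, and drop $g$ from the notation.

\medskip\noindent{\bf Step 1: $\theta^*$ passes the tests.} The count in (T1) is at most $m+(|I(J)|+m)/10$, and $|I(J)|\le|\tilde I(J)|+m$. This gives (T1). A ramp in (T2) has $\sum_iw(\gh_i)^2\le r+m\le2r$, so its sum over the clean data is at most $m$ in absolute value. Each corrupted bag changes that sum by at most $4$, which gives (T2).

\medskip
For the remaining steps, fix $\theta\in\Theta(g)$. Let $u=L_{\theta^*}-L_\theta$, which is an affine function, and let $u_i=u(\gh_i)$. The residual of an uncorrupted bag at $\theta$ is $z_i+u_i$.

\medskip\noindent{\bf Step 2: few $u_i$ are large.} Let $J=\{p:|u(p)|\le\frac12\}$, and let $k$ be the number of uncorrupted bags in $I(J)$. Both $|I(J)|$ and $|\tilde I(J)|$ are at most $k+m$. By (E1), all but at most $(k+2m)/10$ of these $k$ bags have $|z_i|\le\frac14$, and hence $|z_i+u_i|>\frac14$. By (T1),
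\[
k-\frac{k+2m}{10}\le\frac{k+13m}{10},
\]
so $k\le2m$. The set $W$ of uncorrupted bags with $|u_i|\le\frac12$ thus omits at most $3m$ indices.

\medskip\noindent{\bf Step 3: a weighted bound on $W$.} Let $h>0$ satisfy
\begin{equation}
\label{eq:h}
\sum_{i=1}^N\clip(u_i/h)^2\le r/2.
\end{equation}
The ramp $w=\clip(u/h)$ is allowed in (T2), because $r/2+m\le r$. Write $w_i=w(\gh_i)$. Subtract the sums in (T2) for $\theta$ and $\theta^*$, and bound each term outside $W$ by $4$. This gives
\begin{equation}
\label{eq:22}
\sum_{i\in W}w_i\big(H_{b_i}(z_i+u_i)-H_{b_i}(z_i)\big)\le10m+12m=22m.
\end{equation}
For $i\in[N]$ let $a_i=|w_i|\min(|u_i|,\frac12)$, and let $\Sigma=\sum_{i\in W}a_i$. By \eqref{eq:H}, the $i$th term of \eqref{eq:22} is at least $a_i/2$ if $|z_i|\le\frac14$, and at least $-2a_i$ otherwise. Since $a_i$ is a nondecreasing function of $|u(\gh_i)|$, each set $\{i:a_i>s\}$ equals $I(J')$ for some interval $J'$. Integrating (E1) over $s\in[0,\frac12]$ yields
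\[
\sum_{i=1}^Na_i\ind{|z_i|>1/4}\le\frac1{10}\Big(\sum_{i=1}^Na_i+\frac m2\Big)\le\frac{\Sigma+2m}{10}.
\]
Hence $\frac12\Sigma-\frac14(\Sigma+2m)\le22m$, that is,
\begin{equation}
\label{eq:90}
\sum_{i\in W}|w_i||u_i|\le90m.
\end{equation}

\medskip\noindent{\bf Step 4: splitting $W$.} We claim that $W$ has a partition into $U$ and $V$ with
\begin{equation}
\label{eq:UV}
\|u_U\|_2\le52C_0\sqrt D/\Lambda,\qquad\|u_V\|_1\le90m.
\end{equation}
If \eqref{eq:h} holds for every $h>0$, let $h\to0$ in \eqref{eq:90} and take $V=W$. Otherwise, by continuity, some $h$ gives equality in \eqref{eq:h}. Take $U=\{i\in W:|u_i|<h\}$ and $V=W\setminus U$. Then \eqref{eq:90} gives $\|u_V\|_1\le90m$ and $\|u_U\|_2^2\le90mh$. Moreover, $hw_i^2\le|w_i||u_i|$ and $\sum_{i\in W}w_i^2\ge r/2-3m\ge r/4$. So $h\le360m/r$, and
\[
\|u_U\|_2^2\le\frac{32400\,m^2}r=\frac{2700\,mD}{m+D}=\frac{2700\,C_0^2D}{\Lambda^2}.
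\]
This proves \eqref{eq:UV}.

If $m\ge D$, then $\Lambda\le\sqrt2C_0$ and $\|u_V\|_1/m\le128C_0/\Lambda$. If $m<D$, then $\Lambda^2\le2C_0^2D/m$ and $\|u_V\|_2^2\le45m\le90C_0^2D/\Lambda^2$, and we move all of $V$ into $U$. In both cases
\[
\|(u_i)\|_{m,D}\le180C_0/\Lambda.
\]

\medskip\noindent{\bf Step 5: from $u$ to $\theta$.} Let $\beta$ be the slope of $u$ and let $\mu=\min_i|u_i|$. Homogeneity gives $|\beta|S_{m,D}\le\|(u_i)\|_{m,D}$. Since $|u_i|\ge\mu\gh_i$, monotonicity gives $\mu S_{m,D}\le\|(u_i)\|_{m,D}$. Thus
\[
\max\{|u(0)|,|u(1)|\}\le\mu+|\beta|\le\frac{360C_0}{\Lambda S_{m,D}}.
\]
Finally, $u(1)=n(\varphi(\theta_+^*)-\varphi(\theta_+))$ and $u(0)=n(\varphi(\theta_-^*)-\varphi(\theta_-))$. The last part of \eqref{eq:H} gives $\|\theta-\theta^*\|_\infty\le720C_0/(\sqrt\nu S_{m,D})$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For each $\sigma$, scalar contraction shows that $\{g_{f,\sigma}:f\in\sF\}$ satisfies \SR{} with $(1,B/A)$. Apply Theorem~\ref{thm:means} to these two classes, and use
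\[
\sEt(f)-\sE(f)=\frac{A|\ell|}2\sum_{\sigma\in\{\pm\}}\big(\widehat\theta_\sigma(g_{f,\sigma})-\theta^*_\sigma(g_{f,\sigma})\big).
\]
The claim about minimizers follows by applying \eqref{eq:main} twice. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

For disjoint $U,V\subseteq[N]$, the Cauchy--Schwarz inequality gives
\[
\frac{\|x_U\|_2}{\sqrt D}+\frac{\|x_V\|_1}m\ge\frac{\|x_{U\cup V}\|_1}{\sqrt{ND}+m}.
\]
It therefore suffices to bound $\sum_i|\gh_i-c|$ from below, uniformly in $c$, after deleting any $3m$ or fewer terms. Each term is at most $1$.

(a) The remaining sum is at least $Ns_1-3m\ge Ns_1/2$.

(b) Here probabilities are over $\bg$ and $\bY$. The claim is vacuous for $N=1$. Otherwise consider the $M=\lfloor N/2\rfloor\ge N/3$ pairs $(2j-1,2j)$. We use the generalized Chernoff bound \cite{ps,ik}, as \cite{sz} does. It states that if binary variables $Z_1,\dots,Z_M$ satisfy $\bbP(\prod_{j\in T}Z_j=1)\le\tau^{|T|}$ for all $T$, then $\bbP(\sum_jZ_j\ge M(\tau+s))\le e^{-2Ms^2}$ for $s\ge0$. By \LP, except with probability $e^{-M(1-\tau)^2/2}$, at least $M(1-\tau)/2$ pairs have $|\gamma_{2j-1}-\gamma_{2j}|\ge\Delta$.

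Given such a $\bg$, the variables $|\gh_{2j-1}-\gh_{2j}|$ are independent and lie in $[0,1]$. By Jensen's inequality their sum has mean at least $M\Delta_0/2$. By Hoeffding's inequality the sum is at least $M\Delta_0/4$, except with probability $e^{-M\Delta_0^2/8}$. The triangle inequality then gives $s_1\ge\Delta_0/12$, and (a) applies.

(c) By Proposition~\ref{prop:bd} and Hoeffding's inequality, except with probability $Ce^{-\alpha^2N/C}$ over the labels, \BD{} holds and $\bar\gamma\in[3\alpha/4,1-3\alpha/4]$. If $c\in[\alpha/2,1-\alpha/2]$, then $c(1-c)\ge\alpha/4$, and the remaining sum is at least
\[
\Big(\frac N4-3m\Big)\frac\alpha{16\sqrt n}\ge\frac{N\alpha}{128\sqrt n}.
\]
For any other $c$, it is at least $N|\bar\gamma-c|-3m\ge N\alpha/8$. Since $\nu=n$, the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:bd}}

Here we condition only on $\bg$, so the counts $n\gh_i$ are independent binomials. Fix $c\in(0,1)$, the endpoints being trivial, and let $J_c=\{x:|x-nc|<\sqrt n\,c(1-c)/4\}$. We claim that $\bbP(n\gh_i\in J_c)\le1/2$.

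Every integer $k\in J_c$ has $k>\frac34nc$ and $n-k>\frac34n(1-c)$. In particular $1\le k\le n-1$. For such $k$, the Stirling bound on binomial coefficients \cite[Ch.~10, Lemma~7]{mws} gives
\[
\bbP(n\gh_i=k)\le\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le\sqrt{\frac n{2\pi k(n-k)}}.
\]
The right side is below $1/2$ for $n\ge3$, and the middle term equals $1/2$ for $n=2$. This proves the claim if $J_c$ contains at most one integer. Otherwise $J_c$ has length at least $1$, so the number of integers in it is at most twice its length, namely $\sqrt n\,c(1-c)$. Its probability is then at most $\frac43\sqrt{c(1-c)/(2\pi)}<1/2$.

Intervals form a VC class. By symmetrization, the expected maximum over intervals of the number of counts in the interval minus its mean is at most $C\sqrt N$. By the bounded difference inequality, this maximum is at most $N/4$ except with probability $Ce^{-N/C}$. In that case every $J_c$ contains at most $3N/4$ of the counts, which is \BD. \qed

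\subsection{Proof of Theorem \ref{thm:lower}}

Identify the shattered points with pairs $(l,s)\in[d]\times\{\pm1\}$, and let $P_0$ be uniform on them. For $\omega\in\{\pm1\}^d$, choose $f_\omega\in\sF$ with $f_\omega(l,s)=\omega_ls$. Let $c\in[0,1]$ attain the minimum in $S_{m,d}$, and set
\[
t=\min\Big\{\frac12,\frac1{3000\sqrt\nu\,S_{m,d}}\Big\},\qquad\mu_+=(1-c)t,\qquad\mu_-=-ct,\qquad dP_\pm=(1+\mu_\pm f_\omega)\,dP_0.
\]
A $\{\pm1\}$-valued classifier $f$ has $\sE(f)=\frac12-\frac t4\bbE_{P_0}[ff_\omega]$. So $f_\omega$ is optimal, and
\begin{equation}
\label{eq:excess}
\sE(f)-\sE(f_\omega)=\tfrac t2P_0(f\ne f_\omega).
\end{equation}
Let $x_i=|\gh_i-c|$ and $a=c(1-c)/(4\sqrt n)$. Put $y_i=\max(x_i,a)$ under \CIIM{} and $y_i=x_i$ under \CIBM.

\begin{lemma}
\label{lem:y}
$\|y\|_{m,d}\le17S_{m,d}$.
\end{lemma}

\begin{proof}
Only \CIIM{} needs an argument. Let $U,V$ attain $\|x\|_{m,d}=S_{m,d}$. By \BD, at least $N/4-3m\ge N/8$ indices in $U\cup V$ have $x_i\ge a$.

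If at least $N/16$ of them lie in $U$, then $Na^2\le16\|x_U\|_2^2$. Move every $i\in V$ with $x_i<a$ into $U$. The new sets satisfy $\|y_{U'}\|_2^2\le17\|x_U\|_2^2$ and $\|y_{V'}\|_1\le\|x_V\|_1$.

Otherwise $Na\le16\|x_V\|_1$. Move every $i\in U$ with $x_i<a$ into $V$. Then $\|y_{U'}\|_2\le\|x_U\|_2$ and $\|y_{V'}\|_1\le17\|x_V\|_1$.
\end{proof}

\begin{lemma}
\label{lem:kl}
For each $i$, there are laws $Q_{i,\omega}$ of $b_i$ that obey the model with the above $P_\pm$, and a law $Q_{i,0}$ not depending on $\omega$, such that $\KL(Q_{i,\omega}\|Q_{i,0})\le301\,\nu t^2y_i^2$ for all $\omega$.
\end{lemma}

\begin{proof}
Let $p=\gh_i$ and $\bar\mu=p\mu_++(1-p)\mu_-=(p-c)t$.

\emph{The model} \CIIM. List the bag in uniformly random order, which loses no information, and take $Q_{i,0}=P_0^n$. Each coordinate has marginal $d\bar P=(1+\bar\mu f_\omega)dP_0$. Hence
\begin{equation}
\label{eq:chain}
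\KL(Q_{i,\omega}\|P_0^n)=\KL(Q_{i,\omega}\|\bar P^n)+n\KL(\bar P\|P_0)\le\chi^2(Q_{i,\omega}\|\bar P^n)+n\bar\mu^2.
\end{equation}
Let $\zeta_j=\ind{Y_{ij}=1}-p$ and $q=tf_\omega/(1+\bar\mu f_\omega)$. Then $dP_{Y_{ij}}/d\bar P=1+\zeta_jq$, with $\bbE_{\bar P}q=0$ and $\bbE_{\bar P}q^2\le2t^2$. Let $E_k$ be the $k$th elementary symmetric polynomial of $\zeta_1,\dots,\zeta_n$, and note that $E_1=0$. Averaging over orderings gives
\[
\frac{dQ_{i,\omega}}{d\bar P^n}(X_1,\dots,X_n)=\sum_{T\subseteq[n]}\frac{E_{|T|}}{\binom n{|T|}}\prod_{j\in T}q(X_j).
\]
The products are orthogonal under $\bar P^n$, so $\chi^2(Q_{i,\omega}\|\bar P^n)\le\sum_{k=2}^n(2t^2)^kE_k^2/\binom nk$.

Let $v=p(1-p)$. If $v=0$, this sum vanishes. Otherwise, for complex $z$,
\[
\Big|\prod_j(1+z\zeta_j)\Big|^2=\prod_j\big(1+2\zeta_j\operatorname{Re}z+\zeta_j^2|z|^2\big)\le e^{nv|z|^2}.
\]
Cauchy's estimate on the circle $|z|^2=k/(nv)$ gives $E_k^2\le(env/k)^k\le(ev)^k\binom nk$. Since $t\le\frac12$ and $2evt^2\le e/8$, we obtain
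\[
\chi^2(Q_{i,\omega}\|\bar P^n)\le\sum_{k\ge2}(2evt^2)^k\le12v^2t^2.
\]
Finally, $v\le c(1-c)+|p-c|\le5\sqrt n\,y_i$, so \eqref{eq:chain} is at most $301nt^2y_i^2$.

\emph{The model} \CIBM. Let $\sigma$ be a label that occurs $k\le n/2$ times in the bag. Draw $l$ uniformly from $[d]$ and toss an independent fair coin.
\begin{itemize}
\item On heads, draw a sign $\xi$ with mean $2\bar\mu\omega_l$, and set all instances equal to $(l,\xi)$.
\item On tails, draw a uniform sign $\xi$, and let the bag consist of $n-k$ copies of $(l,\xi)$ and $k$ copies of $(l,-\xi)$. Draw a further sign $\eta$ with mean $2(\mu_\sigma-\bar\mu)\omega_l$. Assign copies of $(l,\eta)$ to the $k$ instances labeled $\sigma$, which is possible because both points occur at least $k$ times. Assign the remaining copies to the other instances in uniformly random order.
\end{itemize}
Both prescribed means lie in $[-1,1]$ because $t\le\frac12$. Given $l$, the sign of an instance labeled $\sigma$ has mean $\mu_\sigma\omega_l$, and the average sign in the bag has mean $\bar\mu\omega_l$. The other instances are exchangeable, so each has mean sign $\mu_{-\sigma}\omega_l$. Thus $X_{ij}\sim P_{Y_{ij}}$ given the labels, as the model requires.

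The multiset $b_i$ is a function of $l$, the coin and $\xi$. Let $Q_{i,0}$ be its law when $\xi$ is uniform on both outcomes of the coin. By data processing and $\KL\le\chi^2$, the divergence is at most $\frac12(2\bar\mu)^2=2t^2y_i^2$.
\end{proof}

By Lemma~\ref{lem:y} and the choice of $t$, we have $\|\sqrt{301\nu}\,ty\|_{m,d}\le1/10$. Let $U,V$ attain this value, and let $Z$ be the set of remaining indices, so that $|Z|\le3m$. Lemma~\ref{lem:kl} and Pinsker's inequality give, for every $\omega$,
\[
\sum_{i\in U}\KL(Q_{i,\omega}\|Q_{i,0})\le\frac d{100},\qquad\sum_{i\in V}\operatorname{TV}(Q_{i,\omega},Q_{i,0})\le\frac m{10}.
\]

First consider an ideal adversary that acts independently on each bag. It leaves the bags in $U$ alone and replaces each bag in $Z$ by a fresh draw from $Q_{i,0}$. It replaces each bag in $V$ by a draw from $Q_{i,0}$ that is maximally coupled with the clean bag. By Markov's inequality, it alters more than $m$ bags of $V$ with probability at most $1/10$. The actual adversary does nothing in that event, and otherwise acts like the ideal one. It alters at most $4m$ bags, and its output differs from the ideal output with probability at most $1/10$.

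Let $\omega$ be uniform. Its mutual information with the ideal data is at most the average divergence of their law from $\prod_iQ_{i,0}$, hence at most $d/100$. Let $\mathcal I_l$ be the mutual information between $\omega_l$ and the ideal data. The coordinates of $\omega$ are independent, so $\sum_l\mathcal I_l\le d/100$. By Pinsker's inequality, any guess of $\omega_l$ is wrong with probability at least $\frac12-\sqrt{\mathcal I_l/2}$.

Regard $\widehat f$ as $\{\pm1\}$-valued and apply this to the guesses $s\widehat f(l,s)$. Averaging over $(l,s)$ and passing to the actual adversary gives
\[
\bbE\,P_0(\widehat f\ne f_\omega)\ge\frac12-\sqrt{\frac1{200}}-\frac1{10}>0.3.
\]
The same inequality holds for some fixed $\omega$. Since $P_0(\widehat f\ne f_\omega)\le1$, it is at least $0.1$ with probability at least $1/5$. On that event, \eqref{eq:excess} shows that the excess BER is at least $t/20$. \qed

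\section{Unknown Number of Corrupted Bags}
\label{app:adapt}

Because the sets $\Theta(g)$ are confidence sets, Lepski's method \cite{lepski} applies. Consider the values $m_k=2^k\sqrt N$, $k\in\mathbb Z$, that lie in $[1/8,2N]$. Let $\delta_k=2^{-|k|}\delta/3$ and $D_k=B^2/A^2+\log(e/\delta_k)$, so that $D_k\le D+|k|+2$. Let $\Theta_k(g)$ be the set defined with $(m_k,D_k)$. Choose $\widehat\theta(g)$ in $\bigcap_{j\ge k}\Theta_j(g)$ for the smallest $k$ that makes this intersection nonempty, and let $\widehat\theta(g)=0$ if there is no such $k$. Define $\sEt$ as before.

\begin{prop}
Let $m^*$ be the actual number of corrupted bags. Under the other assumptions of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\sup_{f\in\sF}|\sEt(f)-\sE(f)|\le\min_{k:\,m_k\ge m^*}\frac{CA|\ell|}{\sqrt\nu\,S_{m_k,D_k}}.
\]
\end{prop}

\begin{proof}
The events of Theorem~\ref{thm:means} concern only the clean data. They hold for all $k$ and both $\sigma$ with probability at least $1-\sum_k\delta_k\ge1-\delta$. If $m_k\ge m^*$, then $\theta^*(g)\in\bigcap_{j\ge k}\Theta_j(g)$. The selected index is therefore at most $k$, so $\widehat\theta(g)\in\Theta_k(g)$ and Theorem~\ref{thm:means} bounds its error.
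\end{proof}

Take the least $k\ge0$ with $m_k\ge m^*$. Then $m_k\le2\max(m^*,\sqrt N)$ and $\sqrt{(k+2)/N}\le2m_k/N$. So the rates of Corollary~\ref{cor:rates} hold with $m=m^*$ and no knowledge of $m^*$, provided that $2\max(m^*,\sqrt N)$ satisfies the restriction on $m$ stated there.

\section{Consistency}
\label{app:consist}

Let $\sX$ be a compact metric space, and let $\mathcal H$ be the RKHS of a continuous kernel bounded by $1$. Assume the kernel is universal, meaning that $\mathcal H$ is dense in the continuous functions. The ball of radius $R$ in $\mathcal H$ satisfies \SR{} with $(R,R)$ \cite{sz}. Let $n$ and $m$ depend on $N$, and set
\[
\delta=1/N,\qquad D=2+\log N,\qquad\eta_N=\frac1{\sqrt\nu}\Big(\sqrt{\frac DN}+\frac mN\Big).
\]
Let $\widehat f$ minimize $\sEt$ to within $1/N$ over the ball of radius $\eta_N^{-1/2}$.

\begin{thm}
Let $\ell$ be nonnegative and Lipschitz. Assume \CIIM{} or \CIBM, \AC, and \LP{} with fixed $\Delta$ and $\tau$. If $m\le\Delta_0N/72$ and $m/(N\sqrt\nu)\to0$, then for all $P_\pm$, $\sE(\widehat f)$ converges in probability to the infimum of $\sE$ over all measurable functions.
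\end{thm}

\begin{proof}
We have $\eta_N\to0$. By Corollary~\ref{cor:rates}(b), with probability tending to one, $\sE(\widehat f)$ exceeds the infimum over the ball by at most $C|\ell|\eta_N^{1/2}/\Delta_0+1/N$. The radius tends to infinity, so the infimum over the ball tends to $\inf_{\mathcal H}\sE$. Since $\mathcal H$ is dense in $L^1(P_++P_-)$ and $\ell$ is Lipschitz, this equals the infimum over bounded measurable functions. Finally, $\sE(f\ind{|f|\le k})\to\sE(f)$ as $k\to\infty$ for every measurable $f$, because $\ell\ge0$.
\end{proof}

\end{document}
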